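# The Episode Complexity of Risk-Averse Sensor Planning by a Team under Dependent Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many episodes a team of $N$ mobile sensors needs to learn a policy with nearly optimal Conditional Value-at-Risk in a planar grid world with horizon $K$ and a source at every site. The sensors face the same realization of bounded rewards, which may be dependent across sites and times. Each sensor keeps $R$ linear readings of its rewards per episode. For a fixed risk level and any inverse-polynomial accuracy below $c/K$, we show that the minimax number of episodes is $\exp\big(\Theta(\min\{K,K^{3/2}/\sqrt{NR}\})\big)$, up to polynomial factors. The smallest team that learns in polynomially many episodes therefore has size of order $K^2/\log^2K$ if all rewards are kept. The order is $K^3/\log^2K$ if only total rewards are kept, as in the distributed policy gradient method of Ma, Dentcheva and Zavlanos. A team of 25 sensors that keeps all rewards is already exponentially faster, in the worst case, than any single sensor.**

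## I. Introduction

Mobile sensors that explore a workspace together should learn faster than a sensor working alone. Ma, Dentcheva and Zavlanos [1] pursue this idea for the Conditional Value-at-Risk (CVaR) of the total reward. Their robots estimate policy gradients as in [2] and average their parameters as in [3]. Their guarantee is asymptotic stationarity. Their simulations suggest a linear speedup, since three robots with 2000 trajectories each perform like one robot with 6000. Here we study the largest speedup that any method can obtain in such a grid world.

In finite Markov Decision Processes (MDPs), one agent can learn a CVaR-optimal policy from polynomially many episodes [4]. For the expected reward, parallel agents give a nearly linear speedup when their samples are independent [5], [6], and a more limited one when they share the same randomness [5]. Rewards in a physical workspace, however, can be dependent over time, for instance because of weather or a moving adversary. Such dependence does not affect the expected reward of a route, but it does affect its CVaR. It also gives a team a new ability: robots that are present in the same episode can combine their observations to evaluate routes that none of them followed.

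We determine the value of this ability. Allow arbitrary dependence, fix the risk level, and take an inverse-polynomial accuracy below $c/K$. If each of $N$ robots keeps $R$ linear readings per episode, the minimax number of episodes is $e^{\Theta(\kappa)}$ up to polynomial factors, where

$$\kappa=\min\Big\{K,\ \frac{K^{3/2}}{\sqrt{NR}}\Big\}. \tag{1}$$

Keeping all rewards gives $\kappa=K/\sqrt N$. The method of [1] keeps only the total reward of each trajectory, so $\kappa=K$ for all teams of at most $K$ robots. The hard environments satisfy [1, Assumptions 1–4], and their objectives have no suboptimal stationary points. The lower bound does require dependent rewards; see Remark 2.

The closest works are [5], whose "non-fresh randomness" is our model of a shared episode, and [7]. Chen, Han and Wang [7] show that a single learner in an adversarial combinatorial bandit with a non-polynomial reward must essentially try every subset of arms. They use a dependence that is invisible unless the whole optimal subset is played, and their constants depend on the subset size in an unspecified way. We borrow this idea. Against a team, the dependence must stay hidden even when the robots jointly visit the whole optimal route. We achieve this by showing that a suitable random route is far from any given low-dimensional subspace. We know of no earlier matching bounds on the effect of team size in this problem.

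## II. Problem Formulation

The workspace is $\mathcal X=\{y\in\mathbb Z^2:\|y\|_1\le K\}$. A *route* is a sequence $x=(x_0,\dots,x_K)$ with $x_0=0$ whose steps are East, West, North, South or Stay. A *cell* is a pair in $\mathcal C=\{1,\dots,K\}\times\mathcal X$, so $|\mathcal C|\le5K^3$. Let $a_x\in\{0,1\}^{\mathcal C}$ indicate the $K$ cells $(k,x_k)$.

Every site $j\in\mathcal X$ holds a static source with signal $s^j(y)=(2\pi)^{-1}e^{-\|y-j\|_2^2/2}$. As in [1], the policy with parameter $\theta\in\mathbb R^{\mathcal X}$ takes step $u$ at $y$ with probability

$$\mu_\theta(u\mid y)\propto\exp\eta_\theta(y+u),\qquad \eta_\theta(y)=\sum_j\theta_js^j(y).$$

Let $p_\theta(x)$ be the probability that it follows the route $x$.

*Assumption 1:* In each episode, a reward field $v\in[-1,1]^{\mathcal C}$ is drawn afresh from an unknown law $P$. The distribution of $v(k,j)$ does not depend on $k$. All $N$ robots start at the origin, and a robot at site $j$ at time $k$ collects $v(k,j)$.

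The total reward of a route is $\langle a_x,v\rangle$. Let $Z$ be this total for a route drawn from $p_\theta$ independently of $v$. For $\beta\in(0,1)$, the objective is the lower-tail CVaR,

$$\phi_\beta(\theta)=\max_{t\in[-K,K]}\big\{t-\beta^{-1}\mathbb E(t-Z)_+\big\}. \tag{2}$$

The maximum is attained at a $\beta$-quantile. For continuous $Z$, it equals the mean of $Z$ below that quantile [8].

*Assumption 2:* Each robot takes at most $R\in\{1,\dots,K\}$ *readings* per episode. A reading is a linear combination of the rewards that the robot has collected so far in that episode, and it is known at once to the whole team. All moves, reading times, coefficients and outputs are measurable functions of earlier readings and an independent random seed.

Communication and computation are unrestricted. For $R=K$, Assumption 2 imposes no restriction, since every reward can be read when it is collected. The case $R=1$ contains the method of [1] with any graph, weights, delays, step sizes and batch sizes, because its gradient estimates depend only on the routes and their totals.

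A protocol *succeeds* if its output satisfies $\phi_\beta(\hat\theta)\ge\sup_\theta\phi_\beta(\theta)-\varepsilon$. Let $T^*(N,R)$ be the least number of episodes with which some protocol succeeds with probability at least $2/3$ under every $P$ in Assumption 1.

## III. Learning in Formation

A team moving in formation can evaluate all routes close to a reference route. We first count the reference routes needed, using a lattice version of the Kolmogorov–Tikhomirov covering of Lipschitz functions [9]. For an integer $r\ge1$, the *$r$-tube* of a route $z$ is the set of routes $x$ with $\max_k\|x_k-z_k\|_1\le r$. Let $b_r=2r^2+2r+1$ be the number of lattice points in an $\ell_1$-ball of radius $r$.

*Lemma 1:* The set of routes is covered by $4^{\lceil K/r\rceil}$ $r$-tubes.

*Proof:* Divide time into windows of $r$ steps, the last possibly shorter. Take the reference routes that move in one compass direction throughout each window. In the coordinates $(y_1+y_2,y_1-y_2)$, the $\ell_1$ norm becomes the maximum norm and the four directions become $(\pm1,\pm1)$. We can thus treat the two coordinates separately.

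Consider one coordinate, and suppose that $|x-z|\le r$ at the start of a window. If the final value of $x$ is at least the initial value of $z$, let $z$ increase. Then $x-z$ is nonincreasing and ends at a value of at least $-r$, so it stays in $[-r,r]$. Otherwise let $z$ decrease and argue symmetrically. ■

*Lemma 2:* If $N\ge b_r\lceil K/R\rceil$, one episode determines $\langle a_x,v\rangle$ for all $x$ in a given $r$-tube. For $R=1$, this can be done by reading only total rewards.

*Proof:* Let $z$ be the reference route. For each offset $y$ with $\|y\|_1\le r$, let $k_y$ be the first time with $\|z_k+y\|_1\le k$, if there is one. Send $\lceil K/R\rceil$ robots to reach $z_{k_y}+y$ at time $k_y$ and to follow $z+y$ afterwards. Between them, they read every reward on this path. If $x$ is in the tube, then for each $k$ we have $x_k=z_k+y$ for some such $y$. Moreover $k\ge k_y$, because $\|x_k\|_1\le k$. Hence every reward of $x$ has been read.

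For the last claim, the routes in the tube use at most $Kb_r\le N$ cells. Their vectors $a_x$ therefore contain a spanning subset of size at most $N$. Send one robot along each route of this subset. All other totals follow by linearity. ■

*Theorem 1:* Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1$, and put $W=63K^3/(\beta\varepsilon)^2$. Then $T^*(N,R)\le W4^{\lceil K/r\rceil}$ whenever $N\ge b_r\lceil K/R\rceil$. For all $N$ and $R$,

$$T^*(N,R)\le4We^{13\kappa}. \tag{3}$$

For $R=1$, these bounds are achieved using only total rewards.

*Proof:* Spend $\lfloor W\rfloor$ episodes on each tube of Lemma 1. By Lemma 2, every route receives $\lfloor W\rfloor$ independent samples of its total. Let $\delta=\beta\varepsilon/(6K)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [10] and a union bound, all the empirical distribution functions are uniformly within $\delta$ of the true ones, except with probability

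$$2\cdot5^Ke^{-2\lfloor W\rfloor\delta^2}\le1/3.$$

The same accuracy then holds for their mixtures with the known weights $p_\theta(x)$. Since $\mathbb E(t-Z)_+=\int_{-K}^t\Pr(Z\le z)\,dz$, formula (2) estimates $\phi_\beta(\theta)$ within $2K\delta/\beta=\varepsilon/3$, simultaneously for all $\theta$. Any $\hat\theta$ that maximizes the estimate within $\varepsilon/3$ succeeds.

If $NR\ge20K$, then $N'=\lfloor N/\lceil K/R\rceil\rfloor\ge NR/(4K)\ge5$. The choice $r=\lfloor\sqrt{N'/5}\rfloor$ gives $b_r\le N'$ and $K/r\le\sqrt{80}\,\kappa$, which yields (3). If $NR<20K$, let one robot sample the total of each route separately. This takes at most $W5^K$ episodes, and (3) follows from $K\le\sqrt{20}\,\kappa$. ■

## IV. A Matching Lower Bound

We construct environments in which one hidden route has a better CVaR than all the others. We then show that an episode reveals little about this route unless its vector is close to the span of the readings. Throughout, $H=2^{10}$ and $K\ge9$.

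### A. Hiding a Route

The hidden route must be available to the policy class. Call a route *tame* if it uses only North, East and South steps, and every maximal run of South steps is immediately preceded and followed by two East steps.

*Lemma 3:* Every tame route $x$ satisfies $\sup_\theta p_\theta(x)=1$.

*Proof:* In each column that it visits, the route traverses an interval monotonically. The intervals in two adjacent columns share exactly one height. Indeed, if one column contains a South run, the other interval is a single point. Otherwise the left interval lies at or below the connecting East step, and the right interval lies at or above it. Thus the sites $x_k$ are distinct, and two of them are adjacent only if they are consecutive.

The Gaussian kernel matrix $(s^j(y))_{y,j\in\mathcal X}$ is positive definite. For any $\tau>0$, we can therefore choose $\theta$ with $\eta_\theta(x_k)=\tau k$ and $\eta_\theta=0$ off the route. At each step the correct move has a score larger than every other by at least $\tau$. Hence $p_\theta(x)\ge(1+4e^{-\tau})^{-K}$, which tends to one. ■

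Set

$$\sigma=\frac1{4\sqrt K},\qquad \rho=\frac\sigma H,\qquad \omega=\frac\pi\rho=4\pi H\sqrt K.$$

Let $P^\circ$ be the law of $v=G+U$, where all coordinates are independent, $G_c$ is centered Gaussian with variance $\sigma^2$, and $U_c$ is uniform on $[-\rho,\rho]$. Let $P_0$ be the law of $v$ given the event $A=\{\max_c|G_c|\le1/2\}$. Then

$$\Pr(A^c)\le10K^3e^{-2K}\le e^{-K}. \tag{4}$$

Under $P_0$ the rewards are i.i.d., lie in $[-1,1]$, and satisfy $\mathbb E_0e^{\mathrm i\omega v_c}=0$, because $\mathbb Ee^{\mathrm i\omega U_c}=0$. The totals of all routes have a common density $f$. Let $t_0$ be its $\beta$-quantile. For a tame route $x$, define

$$\frac{dP_x}{dP_0}(v)=1+\tfrac12\cos\big(\omega(\langle a_x,v\rangle-t_0)\big). \tag{5}$$

Integrating out any one cell of $x$ removes the cosine. Thus $P_x$ is a probability law, and every family of rewards that omits a cell of $x$ has the same law as under $P_0$. In particular, $P_x$ satisfies Assumption 1.

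*Lemma 4:* There are $c_\beta\in(0,1]$ and $K_\beta\ge9$, depending only on $\beta$, with the following property. If $K\ge K_\beta$, $\varepsilon\le c_\beta/K$ and $x$ is tame, then every $\varepsilon$-optimal parameter under $P_x$ satisfies $p_\theta(x)\ge2/3$.

*Proof:* Every route other than $x$ omits a cell of $x$. With $p=p_\theta(x)$, the total reward of the policy therefore has density

$$f(z)\big(1+\tfrac p2\cos(\omega(z-t_0))\big). \tag{6}$$

Put $J(t)=\mathbb E_0[(t-Z)_+\cos(\omega(Z-t_0))]$. By (2), $\phi_\beta(\theta)=\Phi(p)$, where

$$\Phi(p)=\max_{t\in[-K,K]}\Big\{t-\frac1\beta\mathbb E_0(t-Z)_+-\frac p{2\beta}J(t)\Big\}.$$

This function is convex and continuous. Taking $t=t_0$ gives

$$\Phi(p)\ge\Phi(0)-pJ(t_0)/(2\beta). \tag{7}$$

We now estimate $J(t_0)$. Under $P_0$, the total $Z$ has mean zero and variance below one, so $|t_0|\le\min\{\beta,1-\beta\}^{-1/2}$. Under $P^\circ$, it has density $f^\circ(z)=\mathbb E\gamma(z-B)$. Here $\gamma$ is the centered Gaussian density with variance $1/16$, and $B$ is a sum of $K$ of the uniform variables, with $\mathbb EB^2\le1/48$. Consequently

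$$f^\circ(t_0)\ge\tfrac12\gamma(|t_0|+1)\ge d_\beta$$

for some $d_\beta>0$ depending only on $\beta$.

Let $g(y)=yf^\circ(t_0-y)$. Then

$$\|g'''\|_1\le3\|\gamma''\|_1+(|t_0|+1)\|\gamma'''\|_1+\int|z\gamma'''(z)|\,dz=O_\beta(1).$$

Three integrations by parts show that the analogue of $J(t_0)$ under $P^\circ$ equals

$$\int_0^\infty g(y)\cos(\omega y)\,dy=-\frac{f^\circ(t_0)}{\omega^2}+\frac1{\omega^3}\int_0^\infty g'''(y)\sin(\omega y)\,dy.$$

By (4) and the Cauchy–Schwarz inequality, conditioning on $A$ changes this expectation by $O_\beta(e^{-K/2})$. Hence $J(t_0)\le-d_\beta/(2\omega^2)$ for large $K$. By (7), $\Phi(1)-\Phi(0)\ge3c_\beta/K$ for a suitable $c_\beta$.

Convexity now gives $\Phi(p)\le\Phi(1)-3c_\beta(1-p)/K$, and Lemma 3 gives $\sup_\theta\phi_\beta(\theta)=\Phi(1)$. The claim follows. ■

*Remark 1:* These environments satisfy [1, Assumptions 1–4]. The total reward is bounded and continuous. The trajectory score is bounded because the signals are, and (6) then bounds the score of $Z$. The density $f$ is continuous and positive in the interior of its support, which is an interval. By the implicit function theorem, the quantile and $\Phi$ are $C^1$ in $p\in[0,1]$, so their gradients in $\theta$ are bounded.

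For $K\ge K_\beta$, convexity and (7) also give $\Phi'>0$. Since $\log p_\theta(x)$ is concave in $\theta$, the objective has no suboptimal stationary point.

Given a deterministic procedure for one episode, let $Q_x$ and $Q_0$ be the laws of its readings under $P_x$ and $P_0$. Write $\mathrm{TV}$ for total variation distance.

*Lemma 5:* Let $K\ge K_\beta$ and $\varepsilon\le c_\beta/K$. Let $X$ be a random tame route with $\max_x\Pr(X=x)\le\delta_0$. Suppose that $\mathbb E\,\mathrm{TV}(Q_X,Q_0)\le\delta_1$ for every deterministic one-episode procedure. If a protocol with $T$ episodes succeeds with probability at least $2/3$ under every $P_x$, then

$$\delta_0+T\delta_1\ge2/3.$$

*Proof:* Let $\hat X$ be the route with $p_{\hat\theta}(\hat X)\ge2/3$, if there is one. When all episodes use $P_X$, Lemma 4 gives $\Pr(\hat X=X)\ge2/3$. When all use $P_0$, the output is independent of $X$, and this probability is at most $\delta_0$.

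Pass from the first experiment to the second by replacing $P_X$ with $P_0$ in episodes $1,\dots,T$, in that order. When episode $e$ is replaced, the seed and the earlier episodes are independent of $X$. Given them, episode $e$ runs a deterministic procedure. Each replacement therefore changes $\Pr(\hat X=X)$ by at most $\delta_1$. ■

### B. Random Routes Are Far from Subspaces

A vector in a $D$-dimensional subspace is determined by $D$ suitable coordinates, a fact used by Odlyzko [11] to count sign vectors. We need a version for vectors near the subspace. Its proof uses a determinant argument of the kind familiar from second-order mistake bounds [12]. Order the cells by time, then from West to East, then from South to North. Distances below are Euclidean.

*Lemma 6:* Let $V\subseteq\mathbb R^{\mathcal C}$ be a subspace of dimension at most $D$. There are a set $S$ of at most $2D$ cells and guesses $\hat a_c\in\{0,1\}$, each a function of the coordinates of $a$ before $c$, such that every $a\in\{0,1\}^{\mathcal C}$ with $K$ ones satisfies

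$$\#\{c\notin S:\hat a_c\ne a_c\}\le4H\big(K/H^2+\operatorname{dist}(a,V)^2\big). \tag{8}$$

*Proof:* Let $\Pi$ be the orthogonal projection onto $V$. Factor

$$\Sigma=I+(H^2-1)\Pi=L\operatorname{diag}(\lambda_c)L^\top,$$

with $L$ unit lower triangular. If $w$ is row $c$ of $L^{-1}$, then $\lambda_c=w\Sigma w^\top\ge\|w\|_2^2\ge1$. Also $\prod_c\lambda_c=\det\Sigma\le H^{2D}$. Hence $S=\{c:\lambda_c>H\}$ has at most $2D$ elements.

Write $(L^{-1}a)_c=a_c-\ell_c(a)$, where $\ell_c$ depends only on earlier coordinates. Let $\hat a_c=1$ exactly when $\ell_c(a)\ge1/2$. Each wrong guess outside $S$ contributes at least $1/(4H)$ to

$$\sum_c\frac{(a_c-\ell_c(a))^2}{\lambda_c}=a^\top\Sigma^{-1}a=\frac{\|\Pi a\|_2^2}{H^2}+\operatorname{dist}(a,V)^2.$$

Since $\|\Pi a\|_2^2\le K$, this proves (8). ■

We next define a route that is random on two scales. Large displacements keep it away from $S$, and single random steps defeat the guesses. Fix $n\ge2$ with $m=\lfloor K/(3n+2)\rfloor\ge1$. The route $X$ consists of $m$ independent blocks followed by East steps. Each block has two parts.

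1. Choose $i,j$ independently and uniformly from $\{0,\dots,n-1\}$. Take $i$ steps North, two East, $j$ South, and $2n-i-j$ East.
2. Take $n$ *coin steps*, each North or East according to an independent fair coin.

This route is tame. The displacement $(2n+2-i-j,\,i-j)$ of the first part is uniform on $n^2$ points. Note also that $mn\ge K/8$.

*Lemma 7:* If $n^2\ge64D/K$, then every subspace $V$ of dimension at most $D$ satisfies

$$\Pr\big(\operatorname{dist}(a_X,V)^2<K/H^2\big)\le e^{-m/64}.$$

*Proof:* Take $S$ and the guesses from Lemma 6. Call a block *light* if at most $n^3/2$ cells of $S$ have their time in that block. The number of other blocks is at most $4D/n^3\le K/(16n)\le m/2$. So there are $m'\ge m/2$ light blocks.

For a coin step at time $k$, let $c_k=(k,X_{k-1}+(0,1))$. This is the earlier of the two cells that the route can enter. All coordinates of $a_X$ before $c_k$ are thus determined by $X_0,\dots,X_{k-1}$, whereas the coordinate at $c_k$ is a new fair bit. Given the past, the guess at $c_k$ is wrong with probability $1/2$.

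Condition on the route before a light block $b$. Because of the first part of the block, each $c_k$ in it takes any given value with probability at most $n^{-2}$. The expected number of its coin steps with $c_k\in S$ is therefore at most $n/2$. Let $Y_b\in[0,1]$ be the fraction of its coin steps at which $c_k\notin S$ and the guess is wrong. The conditional mean of $Y_b$ is at least $1/4$. By the Azuma–Hoeffding inequality,

$$\Pr\Big(\sum_{b\text{ light}}Y_b\le m'/8\Big)\le e^{-m'/32}\le e^{-m/64}.$$

Outside this event there are at least $nm'/8\ge K/128$ wrong guesses outside $S$. Then (8) gives $\operatorname{dist}(a_X,V)^2\ge K/(512H)-K/H^2=K/H^2$. ■

### C. The Number of Episodes

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $K\ge K_\beta$ and $0<\varepsilon\le c_\beta/K$. For all $N$ and $R$,

$$T^*(N,R)\ge\tfrac13e^{\kappa/5000}-\tfrac12. \tag{9}$$

The bound holds even if success is required only in the environments (5).

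*Proof:* Put $D=NR$ and $n=\lceil8K/\kappa\rceil$. Then $n^2\ge64D/K$ and $n\le9K/\kappa$. If $K<3n+2$, then $\kappa<36$ and (9) is trivial. Otherwise take the route $X$ above, for which $m\ge K/(8n)\ge\kappa/72$.

Fix a deterministic one-episode procedure, and extend it measurably to readings that cannot arise from bounded rewards. Its readings $Y$ are at most $D$ adaptively chosen linear functionals of $v$. Let $V$ be the span of their coefficient vectors, which is a function of $Y$. For any measurable set $E$,

$$Q_x(E)-Q_0(E)=\tfrac12\mathbb E_0\big[\mathbf 1_{Y\in E}\cos(\omega(\langle a_x,v\rangle-t_0))\big].$$

By (4), replacing $\mathbb E_0$ with $\mathbb E^\circ$ changes the right side by at most $e^{-K}$.

Under $P^\circ$, condition on $U$. Given the earlier readings, a new reading reveals exactly the component of $G$ along the part of its coefficient vector orthogonal to the earlier ones. By induction, given $(U,Y)$, the projection of $G$ onto $V$ is fixed, and its projection onto $V^\perp$ is centered Gaussian with covariance $\sigma^2I$ on $V^\perp$. Since $\omega\sigma=\pi H$,

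$$\big|\mathbb E^\circ[e^{\mathrm i\omega\langle a_x,v\rangle}\mid U,Y]\big|=\exp\big(-\tfrac12\pi^2H^2\operatorname{dist}(a_x,V)^2\big).$$

It follows that

$$\mathrm{TV}(Q_x,Q_0)\le e^{-K}+\tfrac12\mathbb E^\circ\exp\big(-\tfrac12\pi^2H^2\operatorname{dist}(a_x,V)^2\big).$$

The law of $V$ under $P^\circ$ does not depend on $x$. We can thus average over $X$ for each fixed $V$ and apply Lemma 7, obtaining

$$\mathbb E\,\mathrm{TV}(Q_X,Q_0)\le e^{-K}+\tfrac12\big(e^{-\pi^2K/2}+e^{-m/64}\big)\le2e^{-m/64}.$$

Finally, the route determines its $nm$ coins, so $\max_x\Pr(X=x)\le2^{-nm}\le e^{-m/64}$. Lemma 5 gives $(2T+1)e^{-m/64}\ge2/3$, and (9) follows. ■

The proof never uses that a reading is supported on a route. Theorem 2 therefore also holds for a learner that makes any $NR$ adaptive linear measurements of the whole field in each episode.

## V. Consequences for Team Size

Combining (3) and (9) gives the result announced in Section I.

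*Corollary 1:* Let Assumptions 1 and 2 hold. Fix $\beta$ and $q>1$, and let $K^{-q}\le\varepsilon\le c_\beta/K$. As $K\to\infty$:

1. $T^*(N,R)=e^{\Theta(\kappa)}$ up to factors polynomial in $K$, uniformly in $N$ and $R$.
2. $T^*(N,R)$ is polynomial in $K$ if and only if $NR=\Omega(K^3/\log^2K)$.
3. With $N\le K$ robots, every protocol that uses only routes and total rewards needs $e^{\Omega(K)}$ episodes in the worst case. This includes the method of [1]. With $N=K$ robots that keep all rewards, $e^{O(\sqrt K)}$ episodes suffice.

We have not optimized the constant in (9). When all rewards are kept, a direct argument gives much closer bounds.

*Proposition 1:* Under the hypotheses of Theorem 2, $T^*(1,K)\ge2^K$. Moreover, for all $N$ and all integers $n\ge1$,

$$T^*(N,K)\ge\tfrac43\,(n^2/N)^{\lfloor K/(2n+2)\rfloor}-2.$$

*Proof:* Under $P_0$, given all rewards collected in an episode, the unvisited cells keep their independent laws. The cosine in (5) thus has conditional mean zero unless the team visits every cell of $x$. Hence $\mathrm{TV}(Q_x,Q_0)$ is at most half the $P_0$-probability of that event.

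Suppose that any $N$ fixed routes contain all cells of a random tame route $X$ with probability at most $\delta$. Then Lemma 5 applies with $\delta_0=\delta$ and $\delta_1=\delta/2$, and gives $T^*\ge4/(3\delta)-2$.

For $N=1$, take $X$ uniform among North–East routes, so that $\delta=2^{-K}$. In general, use the blocks of Section IV-B without their coin steps. Given the past, each block ends at a uniform choice among $n^2$ sites, of which the team occupies at most $N$. Thus we can take $\delta=(N/n^2)^{\lfloor K/(2n+2)\rfloor}$. ■

Since $b_3=25$, Theorem 1 and Proposition 1 give

$$\frac{T^*(1,K)}{T^*(25,K)}\ge\frac{2^{K/3}}{4W}.$$

This is an exponential speedup at the accuracies of Corollary 1. At the same accuracies, suppose that $N\to\infty$ with $\sqrt N\log K=o(K)$. Taking $n=\lceil e\sqrt N\rceil$ and the largest admissible $r$ yields

$$\big(e^{-1}-o(1)\big)\frac K{\sqrt N}\le\ln T^*(N,K)\le\big(\sqrt2\ln4+o(1)\big)\frac K{\sqrt N}.$$

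*Remark 2:* The effect rests on three features of the problem.

- *Risk aversion.* One robot can read any reachable cell once per episode. It can therefore estimate all mean rewards, and optimize the expected total, in polynomially many episodes.
- *Dependence.* If rewards at different times are independent, estimating each marginal distribution function within $\delta/K$ determines that of every route total within $\delta$. Polynomially many episodes then suffice for CVaR as well. Yet in (5), deleting the single cell $(K,x_K)$ leaves an i.i.d. field.
- *A shared episode.* If each robot faces its own independent field, the likelihood ratio of an episode equals one unless some robot follows all of $x$. The proof of Lemma 5, applied to North–East routes with $\delta_1=N2^{-K}$, shows that at least $(\frac23\,2^K-1)/N$ episodes are then needed.

## VI. Conclusions

For CVaR planning on a planar grid with a shared and possibly dependent reward field, we determined the minimax number of episodes up to constants in the exponent and polynomial factors, at inverse-polynomial accuracies below $c_\beta/K$. A team can gain far more than a linear speedup by combining observations within an episode. Reducing each trajectory to its total reward multiplies the team size needed for polynomial learning by a factor of order $K$, however much the robots communicate. The exact constant in the exponent and the behavior at coarser accuracies remain open.
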